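\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Optimal Milestone Rewards for Naive Agents\\under Present Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased person who works toward a distant target tends to fall behind and give up. A common remedy is to offer milestones, each of which pays a fixed amount if progress has reached a goal on a given day. Akagi, Marumo, and Kurashima optimized milestones that are offered one at a time, and asked what can be gained by offering several at once.

We answer this question for a naive agent in a deterministic task. We optimize over all finite families of milestones, which may overlap, be announced late, or never be collected. First, suppose that progress is one-dimensional, costs are monotone and submodular, and discounting has decreasing impatience. Then every family can be replaced, with no larger total and no less progress, by one that is announced in advance and collected in full. Second, for power costs and all such discount functions, we determine the least total asymptotically as the period grows. It is approached by equal daily rewards along a straight line and a final bonus. With quadratic cost in the original model, present bias is asymptotically costless exactly when $\beta\ge1/3$. Third, for power costs and $\beta$--$\delta$ discounting, we determine the infimum of the amount actually paid, exactly and for every period.
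\end{abstract}

\section{Introduction}
Consider a student who has six months to write a thesis. Each morning, it seems reasonable to write a little less today and to make up for it later. A supervisor who anticipates this has many options. She can attach rewards to intermediate deadlines, keep some rewards secret until the student slows down, or advertise a prize that she knows the student will chase and miss. She would like to know which combination works best.

The student's behavior is commonly explained by \emph{present bias}. Kleinberg and Oren~\cite{ko} modeled it by an agent who walks through a task graph, and asked how to motivate the agent with the least total reward. On general graphs this problem is NP-hard. That is so whether one counts all rewards offered, requires all of them to be collected~\cite{tang}, or counts only those that are paid~\cite{ak}.

Akagi, Marumo, and Kurashima~\cite{amk} introduced a model, here called the AMK model, in which interventions can be optimized. The agent accumulates progress over $T$ days, a daily increment $\Delta$ costs $\Delta^\alpha$, and the future is discounted by a factor $\beta$. They found the best single goal, and the best way to divide the period into consecutive stages whose rewards are all collected. Their results suggest that \emph{exploitative} rewards, which are offered but never collected, are useful against strong bias, and that the schedule should be adapted to each agent's $\beta$. In both problems, however, the agent sees one reward at a time. They left simultaneous rewards as an open direction.

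We optimize over all finite families of milestones. Our setting extends theirs in three ways.
\begin{itemize}
\item Any number of milestones may be outstanding, with arbitrary deadlines and goals.
\item Each milestone may be announced at any time up to its deadline, and may be exploitative.
\item The discount function may be any function with decreasing impatience. Exponential, $\beta$--$\delta$, and hyperbolic discounting are included.
\end{itemize}
As in the AMK model, the task is deterministic and the agent is naive. We do not solve for the agent's trajectory under a general family. We use instead an order property: when all rewards are known, every plan that the agent makes lies above the path that it eventually follows.

Our first result concerns the \emph{budget}, the total amount offered. For one-dimensional tasks with monotone submodular costs, neither hiding rewards nor exploiting the agent ever reduces it (Theorem~\ref{thm:honest}). A backward recursion replaces any family by one milestone per day. All of the new milestones are announced at the start and collected, the budget does not increase, and progress does not decrease on any day.

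Our second result determines the optimal budget for power costs. An agent who does not discount needs a budget of $X^\alpha/T^{\alpha-1}$ to reach progress $X$. A present-biased agent needs $\kappa+o(1)$ times this amount as $T\to\infty$, where $\kappa$ is given explicitly by the discount function (Theorem~\ref{thm:budget}). In the AMK model,
\[
\kappa=\max\Bigl\{1,\ 1+\frac1\beta-2^\alpha\bigl(1+\beta^{\frac1{\alpha-1}}\bigr)^{1-\alpha}\Bigr\},
\]
and daily milestones on a straight line are within a factor $1+3/T$ of optimal for all $\alpha$, $\beta$, and $T$ (Theorem~\ref{thm:qh}). For $\alpha=2$ and $\beta=1/3$, they asymptotically need one third of the budget of the optimal schedule in~\cite{amk}.

Our third result concerns the \emph{payment}, the total amount collected. For power costs and $\beta$--$\delta$ discounting, we give its infimum in closed form for every $T$ (Theorem~\ref{thm:pay}). Under this objective, exploitation is profitable over long periods for every $\beta<1$. Whether a designer has a reason to exploit the agent therefore depends on whether uncollected rewards count as spent.

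\section{Related Work}
The closest work is the AMK model~\cite{amk} and its successors. Akagi and Kurashima~\cite{delta} extended the model to $\beta$--$\delta$ discounting. Continuous-time versions with other discount functions were developed in~\cite{cont,cont2}. To our knowledge, these studies optimize within prescribed families of interventions, such as one goal or consecutive stages, and give no bound that holds for arbitrary overlapping rewards.

Our objectives come from the graph model of Kleinberg and Oren~\cite{ko}. The budget, with and without exploitative rewards, corresponds to the first two versions of the problem of Tang et al.~\cite{tang}. Theorem~\ref{thm:honest} says that their analogues for milestones have the same optimum. The payment is the objective of Albers and Kraft~\cite{ak}, who showed by example that it can be zero.

In economics, O'Donoghue and Rabin~\cite{or} studied incentives for a procrastinator who chooses when to complete a task. Interim deadlines are analyzed in~\cite{hm,raz}. A standard device in contracts for naive agents is to pair an option that the agent expects to choose with one that it actually chooses~\cite{es,hk}, and Gottlieb and Zhang~\cite{gz} use this device over many periods. Our construction in Section~\ref{sec:pay} borrows it. The additional constraint here is that rewards are nonnegative and nondecreasing in progress, which limits the effect of the unused option.

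Our monotonicity lemmas are standard comparative statics in the manner of Topkis~\cite{topkis}. Comparisons between more and less patient decision makers appear in Quah and Strulovici~\cite{qs}, and we also use an envelope argument~\cite{ms}. We prove the forms that we need.

\section{Model}
\subsection{Formulation}
\paragraph{Task.}
Progress takes values in a closed set $I\subseteq\R$ that is bounded below, and starts at $x_0\in I$. Moving from $x$ to $y$ on day $t\in\{1,\dots,T\}$ costs $c_t(x,y)\ge0$. Each $c_t$ is continuous, and tends to infinity with $y$ if $I$ is unbounded. We assume that costs are \emph{monotone}, meaning nonincreasing in $x$, and \emph{submodular}:
\begin{equation}\label{eq:sub}
c_t(x\vee x',y\vee y')+c_t(x\wedge x',y\wedge y')\le c_t(x,y)+c_t(x',y').
\end{equation}
Here $\vee$ and $\wedge$ denote maximum and minimum. For example, we may take $c_t(x,y)=k_t(y-\varrho x)$, where $k_t\ge0$ is convex, nondecreasing, and unbounded, and $0<\varrho\le1$. This allows costs that vary over time and progress that decays.

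By \emph{power costs} we mean $I=[0,\infty)$, $x_0=0$, and $c_t(x,y)=c(y-x)$, where $c(\Delta)=\max\{\Delta,0\}^\alpha$ and $\alpha>1$.

\paragraph{Rewards.}
A \emph{milestone} $(s,\theta,a)$ pays $a\ge0$ if the progress at the end of day $s$ is at least $\theta$. A \emph{scheme} is a finite family of milestones, each with an announcement day no later than its deadline $s$. Its \emph{budget} is the sum of all amounts, and its \emph{payment} is the sum of the amounts that the agent collects. A scheme is \emph{public} if everything is announced on day~1, and \emph{honest} if everything is collected. We write $a_s$ for the total amount with deadline $s$.

\paragraph{Agent.}
The agent has a discount function $D$ with $D(0)=1$. Its one-day factors $\lambda_i=D(i+1)/D(i)$ satisfy
\begin{equation}\label{eq:di}
0<\lambda_0\le\lambda_1\le\lambda_2\le\dots\le1.
\end{equation}
This property is called \emph{decreasing impatience}~\cite{prelec}. It holds for hyperbolic discounting $D(i)=1/(1+ki)$, and for $\beta$--$\delta$ discounting~\cite{laibson}, where $D(i)=\beta\delta^i$ for $i\ge1$ and $\beta,\delta\in(0,1]$.

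On day $t$, let $r_s(y)$ be the amount that the milestones announced so far pay for progress $y$ on day $s$. Starting from $y_{t-1}=x_{t-1}$, the agent maximizes
\begin{equation}\label{eq:util}
\sum_{s=t}^T\bigl[D(s-t+1)\,r_s(y_s)-D(s-t)\,c_s(y_{s-1},y_s)\bigr].
\end{equation}
It moves to $x_t=y_t$, breaking ties toward larger progress, and plans again on the next day. We call $(x_t)_{t=0}^T$ the \emph{trajectory} of the scheme.

The AMK model is the case of power costs with $\delta=1$. Our agent never moves backward under power costs, so it does not matter that such moves are free here and forbidden in~\cite{amk}. Since the task is deterministic, a goal for the increment during a stage, announced when the stage begins, is a milestone. The schedules of~\cite{amk} are therefore schemes in our sense.

\subsection{Monotonicity}
For a vector $\eta=(\eta_1,\dots,\eta_T)$ of positive factors, define
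\begin{equation}\label{eq:bellman}
V_T^\eta=0,\qquad W_s^\eta=r_s+V_s^\eta,\qquad
V_{s-1}^\eta(x)=\max_{y\in I}\{\eta_sW_s^\eta(y)-c_s(x,y)\}.
\end{equation}
Let $g_s^\eta(x)$ be the largest maximizer. By backward induction, $V_s^\eta$ is continuous, $W_s^\eta$ is upper semicontinuous, and both are bounded and nondecreasing. In particular, the largest maximizer exists. The \emph{$\eta$-plan} from $(t,x)$ is the path with $z_t=x$ and $z_s=g_s^\eta(z_{s-1})$ for $s>t$.

On day $t$ the agent uses the vector $\eta^t$ with $\eta^t_s=\lambda_{\max\{s-t,0\}}$, so $x_t=g_t^{\eta^t}(x_{t-1})$. Let
\[
E_t=\{\eta:\eta^t\le\eta\le\one\}
\]
be the set of vectors that are at least as patient, where $\one=(1,\dots,1)$. By~\eqref{eq:di}, we have $\one\in E_0\subseteq E_1\subseteq\dots\subseteq E_T$. All intervals of progress below are understood as subsets of $I$.

\begin{lemma}\label{lem:exchange}
Let $\Phi$ be bounded and upper semicontinuous. Let $V(x)$ and $g(x)$ be the maximum and the largest maximizer of $\Phi(y)-c_s(x,y)$. Define $\tilde V$ and $\tilde g$ in the same way from $\tilde\Phi$.
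\begin{enumerate}
\item[(a)] The function $g$ is nondecreasing.
\item[(b)] Suppose that $\tilde\Phi-\Phi$ is nondecreasing on $[\zeta,\infty)$ and $\tilde g(\xi)\ge\zeta$. Then, on $[\xi,\infty)$, we have $\tilde g\ge g$, and $\tilde V-V$ is nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x<x'$, $y=g(x)$, and $y'=g(x')$. If $y>y'$, then
\[
c_s(x',y)-c_s(x',y')\le c_s(x,y)-c_s(x,y')\le\Phi(y)-\Phi(y').
\]
So $y$ is also optimal from $x'$, contrary to the choice of $y'$.

(b) Let $\xi\le x\le x'$, $y=\tilde g(x)$, and $y'=g(x')$. By (a), $y\ge\zeta$. The hypothesis and~\eqref{eq:sub} give
\[
\bigl[\tilde\Phi(y\vee y')-c_s(x',y\vee y')\bigr]+\bigl[\Phi(y\wedge y')-c_s(x,y\wedge y')\bigr]\ge\tilde V(x)+V(x').
\]
The two brackets are at most $\tilde V(x')$ and $V(x)$, so $\tilde V-V$ is nondecreasing. When $x=x'$, both bounds must be equalities. Then $y\vee y'$ is optimal for $\tilde\Phi$, and hence $y'\le y$.
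\end{proof}

\begin{lemma}\label{lem:mono}
The following hold.
\begin{enumerate}
\item[(a)] Adding milestones or increasing $\eta$ does not decrease $g_s^\eta(x)$.
\item[(b)] No $x_t$ decreases if the scheme is made public, or if the agent uses some vector in $E_s$ in place of $\eta^s$ on each day $s$.
\item[(c)] Let $x$ be the trajectory of a public scheme, and let $\eta\in E_t$. The $\eta$-plan $z$ from $(t,x_t)$ satisfies $z_s\ge x_s$ for all $s\ge t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), mark the quantities after the change with a tilde. Suppose that $\tilde V_s-V_s$ is nondecreasing, as it is for $s=T$. Then so are $\tilde W_s-W_s$ and
\[
\tilde\eta_s\tilde W_s-\eta_sW_s=\tilde\eta_s(\tilde W_s-W_s)+(\tilde\eta_s-\eta_s)W_s.
\]
Lemma~\ref{lem:exchange}(b) with $\xi=\zeta=\min I$ gives $\tilde g_s\ge g_s$ and continues the induction. Part (b) follows from (a) and Lemma~\ref{lem:exchange}(a) by induction on the day. For (c), we have $\eta\ge\eta^s$ when $s>t$, so inductively $z_s=g_s^\eta(z_{s-1})\ge g_s^{\eta^s}(x_{s-1})=x_s$.
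\end{proof}

\section{Hidden and Exploitative Rewards}
Lemma~\ref{lem:mono}(b) shows that hiding a reward cannot increase progress. Exploitative rewards are harder to remove. Lowering a missed goal to the level actually reached need not work, because the agent may then work less on the earlier days. We also have to move rewards in time, and to show that their total does not grow.

\subsection{Replacement by an honest scheme}
Fix a public scheme with trajectory $x$. We construct a public scheme with milestones $(t,x_t,h_t)$ for $t=1,\dots,T$, and mark its functions in~\eqref{eq:bellman} with a bar. For $t=T,\dots,1$, set
\begin{equation}\label{eq:h}
h_t=\max_{y\le x_t}\Bigl\{\bar V_t^{\eta^t}(y)-\frac{c_t(x_{t-1},y)}{\lambda_0}\Bigr\}
-\Bigl(\bar V_t^{\eta^t}(x_t)-\frac{c_t(x_{t-1},x_t)}{\lambda_0}\Bigr)\ge0.
\end{equation}
The right-hand side depends only on $x$ and $h_{t+1},\dots,h_T$. It is the least amount that keeps the agent from stopping short of $x_t$. We compare the two schemes through the gap $G_t^\eta=W_t^\eta-\bar W_t^\eta$.

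\begin{lemma}\label{lem:slope}
For $1\le t\le T$ and $\eta\in E_t$, the gap $G_t^\eta$ is nondecreasing on $[x_t,\infty)$, and $\bar g_t^\eta\le g_t^\eta$ on $[x_{t-1},\infty)$.
\end{lemma}
\begin{proof}
We use backward induction, with the additional claim that $V_{t-1}^\eta-\bar V_{t-1}^\eta$ is nondecreasing on $[x_{t-1},\infty)$. The function $V_t^\eta-\bar V_t^\eta$ is nondecreasing on $[x_t,\infty)$: it is zero if $t=T$, and otherwise the induction hypothesis applies because $E_t\subseteq E_{t+1}$. On the same interval, $r_t$ is nondecreasing and $\bar r_t$ is constant. This proves the claim on $G_t^\eta$.

By Lemma~\ref{lem:mono}(a), $g_t^\eta(x_{t-1})\ge x_t$. The other two claims now follow from Lemma~\ref{lem:exchange}(b) with $\tilde\Phi=\eta_tW_t^\eta$, $\Phi=\eta_t\bar W_t^\eta$, $\xi=x_{t-1}$, and $\zeta=x_t$.
\end{proof}

The next lemma is the main step. Although $h_t$ is chosen for the agent of day $t$, the resulting comparison holds for every more patient evaluator.

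\begin{lemma}\label{lem:value}
For $1\le t\le T$ and $\eta\in E_t$, we have $G_t^\eta\ge0$ on $I$.
\end{lemma}
\begin{proof}
Assume the claim for all later days. Then~\eqref{eq:bellman} gives $V_t^\eta\ge\bar V_t^\eta$ for all $\eta\in E_t$. Since $\bar r_t$ vanishes below $x_t$, the claim holds there. By Lemma~\ref{lem:slope}, it remains to show that $G_t^\eta(x_t)\ge0$.

First let $\eta=\eta^t$. By~\eqref{eq:h} and the optimality of $x_t$ in the original scheme,
\begin{align*}
\bar W_t^\eta(x_t)-\frac{c_t(x_{t-1},x_t)}{\lambda_0}
&=\max_{y\le x_t}\Bigl\{\bar V_t^\eta(y)-\frac{c_t(x_{t-1},y)}{\lambda_0}\Bigr\}\\
&\le\max_{y\in I}\Bigl\{W_t^\eta(y)-\frac{c_t(x_{t-1},y)}{\lambda_0}\Bigr\}
=W_t^\eta(x_t)-\frac{c_t(x_{t-1},x_t)}{\lambda_0}.
\end{align*}
Thus $G_t^{\eta^t}(x_t)\ge0$.

Since $\eta^t$ is the least element of the box $E_t$, it suffices to show that $G_t^\eta(x_t)$ is nondecreasing in each coordinate $\eta_j$ on $E_t$. Only $j>t$ matters. Let $z$ and $\bar z$ be the $\eta$-plans from $(t,x_t)$ in the two schemes. We have $z\ge x$ by Lemma~\ref{lem:mono}(c). Lemmas~\ref{lem:exchange}(a) and~\ref{lem:slope} then give, inductively,
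\[
\bar z_s=\bar g_s^\eta(\bar z_{s-1})\le\bar g_s^\eta(z_{s-1})\le g_s^\eta(z_{s-1})=z_s.
\]

The value of a fixed path is affine in $\eta_j$. Hence $W_t^\eta(x_t)$ is a finite convex function of $\eta_j>0$, and the slope of the optimal path $z$ is a subgradient. This slope is $\Pi\,W_j^\eta(z_j)$, where $\Pi=\eta_{t+1}\cdots\eta_{j-1}$. Likewise, $\Pi\,\bar W_j^\eta(\bar z_j)$ is a subgradient of $\bar W_t^\eta(x_t)$. By the monotonicity of $W_j^\eta$ and the induction hypothesis,
\[
W_j^\eta(z_j)\ge W_j^\eta(\bar z_j)\ge\bar W_j^\eta(\bar z_j).
\]
The two subgradients are therefore ordered at every $\eta\in E_t$. The increment of a finite convex function is the integral of any selection of its subgradients, so $G_t^\eta(x_t)$ is nondecreasing in $\eta_j$.
\end{proof}

\begin{theorem}\label{thm:honest}
Suppose that costs are monotone and submodular and that $D$ satisfies~\eqref{eq:di}. For every scheme, there is a public honest scheme with one milestone per day under which progress is at least as large on every day. Its amounts satisfy
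\[
\sum_{s=t}^Th_s\le\sum_{s=t}^Ta_s\qquad(t=1,\dots,T).
\]
In particular, its budget is no larger.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mono}(b), we may assume that the given scheme is public. Apply the construction~\eqref{eq:h}. From $x_{t-1}$, the agent moves to at most $x_t$ by Lemma~\ref{lem:slope}, and no smaller state is better than $x_t$ by~\eqref{eq:h}. Thus the new scheme also has trajectory $x$, and it is honest.

Let $z$ be the $\one$-plan from $(t,x_t)$ in the original scheme, and let $K$ be its total cost. By Lemma~\ref{lem:mono}(c), $z$ meets every new milestone from day $t$ on. Lemma~\ref{lem:value} gives
\[
\sum_{s=t}^Th_s-K\le\bar W_t^{\one}(x_t)\le W_t^{\one}(x_t)\le\sum_{s=t}^Ta_s-K.\qedhere
\]
\end{proof}

\subsection{Discussion}
\begin{itemize}
\item A single exploitative goal can outperform every single honest goal~\cite{amk}. Theorem~\ref{thm:honest} shows that this advantage disappears once the designer may use up to $T$ simultaneous milestones.
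\item The recursion~\eqref{eq:h} can be applied to any sequence $x$. By Lemma~\ref{lem:exchange}(a), the resulting trajectory is at least $x$. The optimal budget for reaching $X$ is therefore exactly $\inf\{\sum_th_t:x_T\ge X\}$, a problem in the $T$ variables $x_1,\dots,x_T$.
\end{itemize}

\section{Optimal Budget}
From now on we assume power costs. For $X>0$, let $R^*(T,X)$ be the infimum of the budget over all schemes with $x_T\ge X$. Multiplying goals by $v$ and amounts by $v^\alpha$ multiplies the trajectory by $v$, so $R^*(T,X)=(X/T)^\alpha R^*(T,T)$. We write $d_t=x_t-x_{t-1}\ge0$.

For positive weights $\omega_i$ and $u\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\min\Bigl\{\sum_i\omega_ic(u_i):\sum_iu_i=u\Bigr\}=u^\alpha\Bigl(\sum_i\omega_i^{-\frac1{\alpha-1}}\Bigr)^{1-\alpha},
\end{equation}
with $u_i$ proportional to $\omega_i^{-1/(\alpha-1)}$ at the minimum. Define
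\begin{equation}\label{eq:kappa}
\begin{gathered}
S_m=\sum_{i=1}^mD(i),\qquad
C_m=(m+1)^\alpha\Bigl(\sum_{i=0}^mD(i)^{-\frac1{\alpha-1}}\Bigr)^{1-\alpha},\\
\kappa=1+\sup_{m\ge1}\frac{\max\{1-C_m,0\}}{S_m}.
\end{gathered}
\end{equation}
Advancing by one unit on each of $m+1$ days has perceived cost $1+S_m$. The cheapest way to cover the same distance, by falling behind and then catching up, has perceived cost $C_m$.

If $S_\infty<\infty$, then working only on the days $i\ge m/2$ shows that $C_m\le2^\alpha\sum_{i\ge m/2}D(i)\to0$. Hence, in all cases,
\begin{equation}\label{eq:quit}
\kappa-1\ge1/S_\infty.
\end{equation}

\subsection{Milestones on a straight line}
For $v>0$, let $\phi_v(d)=c(v)+c'(v)(d-v)$. Then $c(d)\ge\phi_v(d)$, with equality only at $d=v$.

\begin{lemma}\label{lem:line}
The following hold.
\begin{enumerate}
\item[(a)] If $\omega_1\ge\dots\ge\omega_n\ge0$, $z_0=y_0$, and $z_i\ge y_i$ for all $i$, then
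\[
\sum_{i=1}^n\omega_i\phi_v(z_i-z_{i-1})\ge\sum_{i=1}^n\omega_i\phi_v(y_i-y_{i-1}).
\]
\item[(b)] Suppose that all goals lie on or below a line $\ell_s=\ell_0+sv$ with $\ell_0\ge0$. For $\eta\le\one$, every optimal path that starts on or below $\ell$ stays on or below $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the difference of the two sides is $c'(v)\sum_i(\omega_i-\omega_{i+1})(z_i-y_i)\ge0$, where $\omega_{n+1}=0$.

For (b), suppose that a path $y$ starts on or below $\ell$ and later exceeds it. The weights on daily costs are positive and nonincreasing. By (a) and the strict tangent inequality, $y\vee\ell$ costs strictly more than $\ell$. By~\eqref{eq:sub}, $y\wedge\ell$ then costs strictly less than $y$. It collects the same rewards, so $y$ is not optimal.
\end{proof}

The \emph{line scheme} with parameters $(\rho,H)$ is the public scheme consisting of $(t,t,\rho)$ for $t<T$ and $(T,T,H)$.

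\begin{lemma}\label{lem:upper}
Suppose that $\rho\ge\kappa$ and
\begin{equation}\label{eq:part}
(\rho-1)S_n+D(n+1)H\ge1\qquad(0\le n<T).
\end{equation}
Then the line scheme has trajectory $x_t=t$.
\end{lemma}
\begin{proof}
Suppose that $x_{t-1}=t-1$, and let $y$ be the agent's plan on day $t$. By Lemma~\ref{lem:line}(b), $y_s\le s$ for all $s$. Assume that $y_t<t$.

If $y$ never returns to the line, its utility is at most zero. Following the line has utility $\rho S_n+D(n+1)H-(1+S_n)\ge0$, where $n=T-t$. If $y$ first returns on day $t+m$, replace the part up to that day by the line. The utility increases by at least $\rho S_m-(1+S_m)+C_m\ge0$. In either case some optimal path has progress $t$ on day $t$, which contradicts the tie-breaking rule.
\end{proof}

\subsection{Lower bound for all schemes}
On day $t$, the agent could plan to rejoin its own actual trajectory on day $t+m$, and to continue with the plan that it will make then. We add up the conditions that none of these alternatives is preferred.

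\begin{lemma}\label{lem:lower}
Every scheme with $x_T\ge T$ has budget $R\ge T$. If $m\ge1$ and $C_m<1$, then also
\[
R\ge\Bigl(1+\frac{1-C_m}{S_m}\Bigr)T-K_m,
\]
where $K_m$ depends only on $m$, $D$, and $\alpha$, and $K_1=0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}(b), we may assume that the scheme is public. The $\one$-plan from $(0,0)$ has nonnegative value. It ends at or above $x_T$ by Lemma~\ref{lem:mono}(c), so its cost is at least $T$. Hence $R\ge T$.

Let $z^t$ be the $\eta^t$-plan from $(t,x_t)$. Define its loss, seen from $j$ days earlier, by
\[
L_t(j)=\sum_{s=t}^TD(j+s-t+1)\bigl(a_s-r_s(z_s^t)\bigr)+\sum_{s=t+1}^TD(j+s-t)\,c(z_s^t-z_{s-1}^t).
\]
Maximizing~\eqref{eq:util} is the same as minimizing the discounted sum of costs and missed rewards. On day $t$, this minimum is $c(d_t)+L_t(0)$.

If $t+m\le T$, the agent can go to $(t+m,x_{t+m})$ at the least perceived cost and then follow $z^{t+m}$. At worst it misses all rewards on days $t,\dots,t+m-1$. By~\eqref{eq:holder} and convexity,
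\begin{equation}\label{eq:ic}
c(d_t)+L_t(0)\le\sum_{i=1}^mD(i)a_{t+i-1}+\frac{C_m}{m+1}\sum_{i=0}^mc(d_{t+i})+L_{t+m}(m).
\end{equation}
If $t+m>T$, doing nothing gives~\eqref{eq:ic} without the last two terms, where $a_s=0$ for $s>T$. Summing over $t$ yields
\begin{equation}\label{eq:sum}
S_mR\ge(1-C_m)\sum_{t=1}^Tc(d_t)+\sum_{t=1}^T\bigl(L_t(0)-\chi_tL_t(m)\bigr),
\end{equation}
where $\chi_t=1$ if $t>m$ and $\chi_t=0$ otherwise.

In $L_t(0)-\chi_tL_t(m)$, missed rewards have nonnegative weights, and the cost of day $t+i$ has weight
\[
\omega_{t,i}=D(i)-\chi_tD(i+m)=D(i)\,(1-\chi_t\lambda_i\cdots\lambda_{i+m-1}).
\]
By~\eqref{eq:di}, this is nonnegative and nonincreasing in $i$. Put $\phi=\phi_1$. Since $c\ge\phi$ and $z^t\ge x$, Lemma~\ref{lem:line}(a) gives
\[
L_t(0)-\chi_tL_t(m)\ge\sum_{i=1}^{T-t}\omega_{t,i}\,\phi(d_{t+i}).
\]
The total coefficient of $\phi(d_u)$ is $S_{u-1}-\sum_{k=m+1}^{u-1}D(k)=S_{\min\{m,u-1\}}$. Therefore
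\begin{equation}\label{eq:final}
S_mR\ge\sum_{u=1}^T\bigl[(1-C_m)c(d_u)+S_{\min\{m,u-1\}}\,\phi(d_u)\bigr].
\end{equation}
Each term with $u>m$ is at least $(1-C_m+S_m)\phi(d_u)$. The same holds for $u\le m$ up to an additive constant, because $1-C_m>0$ and $c$ is superlinear. Since $\sum_u\phi(d_u)=T+\alpha(x_T-T)\ge T$, the bound follows.

For $m=1$, the cost $c(d_1)$ occurs on the right of~\eqref{eq:ic} at most once. We may thus add $\frac12C_1c(d_1)$ to the right-hand sides of~\eqref{eq:sum} and~\eqref{eq:final}. Since $C_1\ge2D(1)=2S_1$, the term with $u=1$ then needs no additive constant.
\end{proof}

\begin{theorem}\label{thm:budget}
For power costs and every fixed discount function satisfying~\eqref{eq:di},
\[
R^*(T,X)=(\kappa+o(1))\,\frac{X^\alpha}{T^{\alpha-1}}\qquad(T\to\infty),
\]
uniformly in $X$, where $\kappa$ is given by~\eqref{eq:kappa}. Rescaled line schemes attain this asymptotic value.
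\end{theorem}
\begin{proof}
By scaling, take $X=T$. Lemma~\ref{lem:lower}, applied for each $m$ with $C_m<1$, gives $\liminf R^*/T\ge\kappa$. For the upper bound, let $\rho=\kappa+\eps$ with $\eps>0$. By~\eqref{eq:quit}, there is an $n_0$ with $(\rho-1)S_{n_0}\ge1$. Then $H=1/D(n_0)$ satisfies~\eqref{eq:part} for all $T$. Lemma~\ref{lem:upper} gives $\limsup R^*/T\le\kappa+\eps$.
\end{proof}

\subsection{Quasi-hyperbolic discounting}
For $\beta$--$\delta$ discounting, put $\lambda=\beta\delta$ and $\gamma=\lambda^{1/(\alpha-1)}$. In this case only two deviations determine $\kappa$: catching up tomorrow, and giving up for good.

\begin{theorem}\label{thm:qh}
Assume power costs and $\beta$--$\delta$ discounting.
\begin{enumerate}
\item[(a)] We have $\displaystyle\kappa=1+\frac1{\beta\delta}-\min\Bigl\{\frac1\beta,\ 2^\alpha(1+\gamma)^{1-\alpha}\Bigr\}$.
\item[(b)] Let $\delta=1$. Then $\kappa=1$ if and only if $\beta\ge\beta_1:=\bigl(2^{\alpha/(\alpha-1)}-1\bigr)^{1-\alpha}$. Moreover, for all $T$,
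\[
\kappa\,\frac{X^\alpha}{T^{\alpha-1}}\le R^*(T,X)\le\Bigl(1+\frac3T\Bigr)\kappa\,\frac{X^\alpha}{T^{\alpha-1}}.
\]
The rescaled line scheme with $(\rho,H)=(\kappa,1/\beta)$ satisfies the upper bound.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
We have $C_1=\lambda2^\alpha(1+\gamma)^{1-\alpha}$. With $\sigma=\min\{\delta,C_1\}$, the claim is that $\kappa-1=(1-\sigma)/\lambda$. The inequality ``$\ge$'' follows from the term $m=1$ and from~\eqref{eq:quit}. For the converse, it suffices to show $C_m\ge\sigma^m$, because then
\[
1-C_m\le(1-\sigma)\sum_{i=0}^{m-1}\delta^i=\frac{1-\sigma}{\lambda}S_m.
\]

Let $q=\alpha/(\alpha-1)$ and $\tau=\delta^{1/(\alpha-1)}$. Then
\[
(C_m/\delta^m)^{\frac1{\alpha-1}}=\frac{(m+1)^q}{N_m},\qquad N_m=\tau^m+\frac1\gamma\sum_{i=1}^m\tau^i.
\]
Here $N_0=1<N_1$ and $N_{m+1}-N_m=\tau^m(N_1-1)\le N_1-1$. With $k=\max\{1,N_1/2^q\}$, we obtain
\[
N_m\le1+m(2^qk-1)\le\bigl(1+m(k-1)\bigr)\bigl(1+m(2^q-1)\bigr)\le k^m(m+1)^q.
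\]
The last step uses the convexity of $k^m$ and $(m+1)^q$ in $m$. Thus $C_m\ge(\delta k^{1-\alpha})^m=\sigma^m$.
\end{proof}
\begin{proof}[Proof of (b)]
By (a), $\kappa=1$ if and only if $C_1\ge1$. This is equivalent to $1+1/\gamma\le2^q$, that is, to $\beta\ge\beta_1$. The lower bound is Lemma~\ref{lem:lower} with $m=1$.

Lemma~\ref{lem:upper} gives $R^*(T,T)\le\kappa(T-1)+1/\beta$, so it remains to show $1/\beta\le4\kappa$. This is clear if $\beta\ge1/4$. Otherwise, $1+\gamma\ge2\sqrt\gamma$ gives $2^\alpha(1+\gamma)^{1-\alpha}\le2/\sqrt\beta$, and hence $\kappa\ge(\beta^{-1/2}-1)^2\ge1/(4\beta)$.
\end{proof}

\subsection{Discussion}
\begin{itemize}
\item In the terms of~\cite{amk}, the best final progress for a budget $R$ is $(1+o(1))(R/\kappa)^{1/\alpha}T^{1-1/\alpha}$.
\item In the AMK model, $\beta_1<(1-1/\alpha)^{\alpha-1}$, because $2^q-1>q$. The abandonment threshold $\beta_0$ of~\cite{amk} exceeds the latter number. Thus some agents who can abandon a single goal need, asymptotically, no larger budget than an unbiased agent. For $\alpha=2$, we have $\beta_1=1/3$.
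\item In the same model, the designer need not know $\beta$ as long as $\beta\ge\beta_1$. By Lemma~\ref{lem:mono}(b), the line scheme for $\beta_1$ is honest for every such agent, even if $\beta$ varies from day to day. For each fixed $\beta\ge\beta_1$, it is within a factor $1+3/T$ of the optimal budget.
\item For hyperbolic discounting $D(i)=1/(1+ki)$ and $\alpha=2$, we get $C_m=(m+1)/(1+km/2)$. Hence $\kappa=1$ exactly when $k\le2$.
\end{itemize}

\section{Optimal Payment}\label{sec:pay}
We now suppose that uncollected rewards cost the designer nothing. Let $P^*(T,X)$ be the infimum of the payment over all schemes with $x_T\ge X$. We keep power costs and $\beta$--$\delta$ discounting, with $\lambda$ and $\gamma$ as above, and set
\[
\mu=1-\frac{1-\beta}{\beta\gamma}.
\]
The sign of $\mu$ is that of $\beta(1+\gamma)-1$. For $d\ge0$, we have
\begin{equation}\label{eq:id}
\lambda c'(d/\gamma)=c'(d),\qquad(\delta-\lambda)\,c(d/\gamma)=(1-\mu)\,c(d).
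\end{equation}

\subsection{Exact formula}
\begin{theorem}\label{thm:pay}
Assume power costs and $\beta$--$\delta$ discounting, and let $T\ge2$. If $\mu\le0$, then $P^*(T,X)=0$. If $\mu>0$, then
\[
P^*(T,X)=\frac{X^\alpha}{\beta\delta}\Bigl(1+(T-1)\mu^{-\frac1{\alpha-1}}\Bigr)^{1-\alpha}.
\]
\end{theorem}
\begin{proof}[Proof of the lower bound]
We may assume $\mu>0$. Let $p_t$ be the amount collected for day $t$, and let $U_t\ge0$ be the maximum of~\eqref{eq:util} on that day. For $t<T$, let $y$ be the agent's plan and put $e_t=y_{t+1}-x_t$. Raising $y_t$ alone loses no reward, so optimality gives $\lambda c'(e_t)\le c'(d_t)$. Hence $e_t\le d_t/\gamma$.

Let $Z$ be the utility of the rest of $y$ on day $t+1$, counting only the milestones known on day $t$. Then $Z\le U_{t+1}$. Since $D(i+1)=\delta D(i)$ for $i\ge1$,
\[
U_t=\lambda p_t-c(d_t)-\lambda c(e_t)+\delta\bigl(Z+c(e_t)\bigr).
\]
By~\eqref{eq:id}, $\lambda p_t\ge U_t-\delta U_{t+1}+\mu c(d_t)$. Also, $\lambda p_T=U_T+c(d_T)$. Summing and using $U_t\ge0$, we get
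\begin{equation}\label{eq:paylb}
\lambda\sum_{t=1}^Tp_t\ge\mu\sum_{t=1}^{T-1}c(d_t)+c(d_T).
\end{equation}
The bound now follows from~\eqref{eq:holder}.
\end{proof}

\begin{proof}[Proof of the upper bound]
If $\lambda=1$, the single milestone $(T,X,X^\alpha/T^{\alpha-1})$ suffices. Assume $\lambda<1$. The schemes below are public.

\medskip\noindent\textbf{Case (a): $\mu<0$.}
This is task abandonment over two days, as in~\cite{ak,amk}. Offer the milestone $(2,X+X/\gamma,a)$ with $\lambda\delta a=X^\alpha(1+1/\gamma)$. By~\eqref{eq:holder}, the agent accepts it on day~1 and moves to $X$. On day~2, finishing costs $X^\alpha/(\lambda\gamma)$. This exceeds $\lambda a$ because $\beta(1+\gamma)<1$, so nothing is paid.

\medskip\noindent\textbf{Case (b): $\mu\ge0$.}
Let $d_t=v$ for $t<T$ and $d_T=\mu^{1/(\alpha-1)}v\le v$, where $v$ is chosen so that $\sum_td_t=X$. These increments minimize the right-hand side of~\eqref{eq:paylb}. Let $x_t$ be their partial sums. Put $e=v/\gamma>v$, and fix
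\[
0<\eps<c(e)-\phi_v(e).
\]
For each day $t$, we offer a wage $(t,x_t,w_t)$ and a bait $(t,x_{t-1}+e,b_t)$. Write
\[
F_t(u)=\lambda W_t(x_{t-1}+u),\qquad Q_t(u)=\lambda V_t(x_{t-1}+u),
\]
where all factors in~\eqref{eq:bellman} equal $\delta$. From $x_{t-1}$, the agent chooses its step $u$ to maximize $F_t(u)-c(u)$. Going backward in time, choose $w_t$ and then $b_t$ so that
\[
F_t(d_t)=c(d_t),\qquad F_t(e)=c(e)-\eps.
\]

The baits lie on a line of slope $v$, and the wages lie below it. By Lemma~\ref{lem:line}(b), only steps $u\le e$ need to be considered, and for $t<T$,
\begin{equation}\label{eq:Q}
Q_t(u)=\max_{u'\le e}\{\delta F_{t+1}(u')-\lambda c(v+u'-u)\}\qquad(u\le e).
\end{equation}
We show by backward induction that $w_t,b_t\ge0$ and that
\begin{equation}\label{eq:F}
F_t(u)\le c(u)\quad\text{for }u\le e,\text{ with strict inequality if }u>d_t.
\end{equation}
For $t=T$, this is immediate from $Q_T=0$. Let $t<T$.

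First consider $u=v$. By the induction hypothesis, \eqref{eq:Q}, and~\eqref{eq:id}, we have $Q_t(v)\le(\delta-\lambda)c(e)=(1-\mu)c(v)$. The choice $u'=e$ attains this bound up to $\eps$. Since $\lambda w_t=c(v)-Q_t(v)$,
\begin{equation}\label{eq:wage}
0\le\mu c(v)\le\lambda w_t\le\mu c(v)+\eps.
\end{equation}

Next let $v<u\le e$. Using the maximizer for $Q_t(u)$ as a candidate for $Q_t(v)$ gives
\[
Q_t(u)-Q_t(v)\le\lambda c'(e)(u-v)=c'(v)(u-v).
\]
Hence $\lambda w_t+Q_t(u)\le\phi_v(u)<c(u)$. This proves~\eqref{eq:F} for $v<u<e$. At $u=e$, it gives $b_t\ge0$ by the choice of $\eps$, and~\eqref{eq:F} holds by construction.

Finally let $u<v$, so that $F_t(u)=Q_t(u)$. For $0<u'\le e$, we use~\eqref{eq:holder}, $v\ge\gamma u'$, and $\beta(1+\gamma)\ge1$ in turn:
\[
c(u)+\lambda c(v+u'-u)\ge(v+u')^\alpha(1+1/\gamma)^{1-\alpha}\ge\lambda(1+\gamma)c(u')\ge\delta c(u').
\]
The inequality between the two ends is trivial for $u'\le0$. With~\eqref{eq:Q} and the induction hypothesis, it gives $Q_t(u)\le c(u)$. This completes the induction.

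By~\eqref{eq:F}, the agent's step on day $t$ is $d_t$. It collects every wage and no bait. By~\eqref{eq:wage}, the payment is at most $\bigl(\mu(T-1)c(v)+c(d_T)+T\eps\bigr)/\lambda$. Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{Discussion}
In the scheme of Case~(b), the agent trails the line of baits at a fixed distance until the last day. The prospect of reaching that line makes it accept a lower wage. When $\delta=1$ and $\beta<1$, the wage tends to $\mu c(v)/\beta$, which is less than the daily cost $c(v)$. Exploitation is therefore profitable even when the bias is too weak for any single goal to be abandoned.

Table~\ref{tab} compares the objectives for $\alpha=2$ and $\delta=1$. Present bias raises the limiting optimal budget exactly when $\beta<1/3$. The optimal payment is zero exactly when $\beta\le(\sqrt5-1)/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
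\toprule
$\beta$ & $0.2$ & $1/3$ & $0.4$ & $0.7$ & $0.9$\\
\midrule
Budget, best honest sequential schedule~\cite{amk} & $5$ & $3$ & $2.5$ & $1$ & $1$\\
Budget, best scheme (honest or not) & $8/3$ & $1$ & $1$ & $1$ & $1$\\
Payment, best scheme & $0$ & $0$ & $0$ & $0.554$ & $0.974$\\
\bottomrule
\end{tabular}
\caption{Limits as $T\to\infty$, in units of $X^2/T$, for $\alpha=2$ and $\delta=1$.}
\label{tab}
\end{table}

\section{Conclusion and Future Directions}
We studied arbitrary families of milestones for a naive agent with decreasing impatience. For one-dimensional tasks with monotone submodular costs, public honest schemes suffice to minimize the budget. For power costs, milestones on a straight line are asymptotically optimal. For power costs and $\beta$--$\delta$ discounting, we also found the exact infimum of the payment.

Three questions remain open.
\begin{itemize}
\item \emph{Exact computation.} Theorem~\ref{thm:honest} reduces budget minimization to the choice of one path. We do not know whether the best path can be found in polynomial time when $I$ is finite.
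\item \emph{Other reward formats.} Our budget results concern milestones and use daily observation. Rewards that depend on the whole history can be cheaper. In the AMK model, a single prize of $T-1+1/\beta$ for never falling behind the line $x_t=t$ works for every $\beta$, so the factor $\kappa$ there is the cost of allowing the agent to catch up. The optimal budget when progress is observed on only a few days is not determined here.
\item \emph{Other agents.} The budget proofs rely on plans lying above the actual trajectory. It would be useful to know whether Theorem~\ref{thm:honest} extends to agents who partly foresee their own bias.
\end{itemize}

\end{document}
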